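\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hl}{\hat{\lambda}_2}
\newcommand{\dmax}{d_{\max}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}{\mathsf{a}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{prob}{Problem}

\title{Dynamic Average Consensus with Order-Optimal Tracking Error\\ over Weight-Balanced Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how closely agents on a strongly connected and weight-balanced digraph can track the average of inputs whose disagreement changes at a rate of at most $\gamma$. For their linear algorithm with gain $\beta$, Kia, Cort\'es and Mart\'inez bounded the ultimate error by $\gamma/(\beta\Hl)$, where $\Hl$ is the spectral gap of the symmetrized Laplacian. We show that halving the integral gain, with a suitable choice of the remaining parameter, gives the bound $12\gamma/(\beta\sigma_2)$, where $\sigma_2\ge\Hl$ is the second smallest singular value of the Laplacian. On a directed ring of $N$ agents, the worst-case Euclidean error drops from order $N^2$ to order $N$. In discrete time, we consider the digraphs with degree at most $d$, asymmetry index at most $c\le 2d$, and $\sigma_2\ge s$, where $s\le d/2$. The best worst-case Euclidean error over this class is $\gamma\sqrt{d\max\{s,c\}}/s$, up to absolute constants. A linear time-invariant algorithm that knows $d,s,c$ attains it with one scalar broadcast per round, and the lower bound holds for all deterministic algorithms with messages of any size. Finally, for identical linear time-invariant agents that transmit only their estimates and have finite error on all these networks, we show that not knowing the gap costs a logarithmic factor.
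\end{abstract}

\section{Introduction}

In dynamic average consensus, each agent of a network measures a signal that changes with time, and all agents seek to follow the mean of these signals by exchanging messages with neighbors. The task is a building block of distributed estimation, formation control and optimization~\cite{tutorial}. We are interested in how the tracking error depends on the network when communication is directed, and in how much of that error can be avoided.

\subsubsection*{Literature review.}

Linear solutions go back to~\cite{spanos,freeman,zhu}. Our point of departure is the work of Kia, Cort\'es and Mart\'inez~\cite{KCM} on strongly connected and weight-balanced digraphs. Their Theorem~4.1 and Corollary~4.1 bound the ultimate error of each agent by
\begin{equation}\label{eq:old}
\gamma/(\beta\Hl).
\end{equation}
Here $\gamma$ bounds the Euclidean norm of the derivative of the input disagreement, $\beta$ is the gain on the Laplacian, and $\Hl$ is the second smallest eigenvalue of its symmetric part. In discrete time the largest degree $\dmax$ limits the gain, and the bound stated in~\cite{KCM} is at least $\gamma\dmax/\Hl$. To our knowledge, $\Hl$ has remained the parameter in the general error guarantees for digraphs; see~\cite{tutorial,moradian}.

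More is known for undirected graphs. Discontinuous feedback gives exact tracking in continuous time~\cite{chen,george,redcho}, although exactness is impossible once a message takes one round to cross an edge. In discrete time, local memory replaces the inverse gap by its square root in the convergence time~\cite{oreshkin}, and this has been carried over to dynamic inputs~\cite{tutorial,sebastian}. For nonsymmetric matrices, momentum can be tuned to a region that contains the eigenvalues, typically an ellipse~\cite{manteuffel,niethammer,azizian}. The resulting asymptotic convergence factors do not by themselves bound the tracking error when the Laplacian is not normal.

The closest ideas come from outside the consensus literature. Chatterjee~\cite{chatterjee} showed that the second smallest singular value of the generator governs the convergence of time averages of a nonreversible Markov chain, and observed that it can be as large as the square root of the symmetrized gap. We use his quantity, and the telescoping estimate behind his Lemma~3.1. Restarted averaging exploits a similar effect in primal-dual optimization~\cite{applegate}. We also use Nesterov's momentum step~\cite{nesterov}, and the standard argument that information travels one edge per round, as in~\cite{scaman}.

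\subsubsection*{Statement of contributions.}

All digraphs below are weight-balanced and, except under switching, strongly connected. We first multiply the integral gain of the algorithm of~\cite{KCM} by a factor $\kappa\in[\frac12,1)$. The states, the messages, the gain $\beta$ and the assumptions on the inputs stay the same. With the remaining parameter tuned to the singular gap $\sigma_2$, the ultimate error is at most
\[
\frac{\gamma}{\beta}\min\Big\{\frac{1}{\kappa\Hl},\ \frac{12\kappa}{(1-\kappa)\sigma_2}\Big\}.
\]
This exceeds~\eqref{eq:old} by at most the factor $1/\kappa$, and on directed rings it is smaller by a factor of order $N$. The second bound has a version in every $p$-norm.

We then consider discrete time, where the error cannot be removed by raising a gain. Given bounds on the degree, the singular gap and the asymmetry, we find the optimal worst-case Euclidean error up to absolute constants. The formula reduces to the square-root law for undirected graphs and to the inverse singular gap for arbitrary weights. Optimality is among all deterministic algorithms, and refers to the worst digraph in the class.

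Both designs need a lower bound on the singular gap. Our last result determines, up to constants, which errors can be guaranteed simultaneously for different gaps by identical linear time-invariant agents that transmit only their estimates and have finite error on every network. Actuator saturation and privacy, which are also studied in~\cite{KCM}, are not treated here.

\subsubsection*{Organization.}

Section~\ref{sec:prelim} defines the graph parameters and Section~\ref{sec:prob} poses the problems. Section~\ref{sec:dac} analyzes the algorithm with reduced integral gain. Section~\ref{sec:opt} establishes the optimal error, and Section~\ref{sec:unknown} deals with an unknown gap. Section~\ref{sec:ex} compares the bounds on rings and Section~\ref{sec:concl} concludes. One proof is deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and collects the facts on Laplacians that we need.

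\subsection{Notational conventions}

Superscripts label agents, so $x=(x^1,\dots,x^N)$ with $N\ge2$. We write $\bar x$ for the mean of the entries of $x$, $\one$ for the vector of ones, and $\one_B$ for the indicator vector of a set $B$. The matrix $\Pi=I-\frac1N\one\one^\top$ projects onto the disagreement space $\DD=\{x\in\real^N:\bar x=0\}$. For $p\in[1,\infty]$, $\|\cdot\|_p$ is the $p$-norm or the operator norm it induces, and $\|\cdot\|=\|\cdot\|_2$. For a sequence, $\Delta u(k)=u(k+1)-u(k)$.

\subsection{Graph theory}

A weighted digraph $\GG$ has weights $\wt_{ij}\ge0$ with $\wt_{ii}=0$. If $\wt_{ij}>0$, then agent $i$ receives the messages of agent $j$. The Laplacian is given by $(Lx)^i=\sum_j\wt_{ij}(x^i-x^j)$, and $\dmax=\max_i\sum_j\wt_{ij}$. The digraph is \emph{weight-balanced} if $\one^\top L=0$. We call it \emph{admissible} if it is also strongly connected.

For a weight-balanced digraph, $L\Pi=\Pi L=L$. The matrices $\e^{-Lt}$, $t\ge0$, and $I-L/d$, $d\ge\dmax$, are doubly stochastic, so their induced $p$-norms equal one. Let $S=\frac12(L+L^\top)$ and $A=\frac12(L-L^\top)$. Then $\|S\|\le\|L\|\le2\dmax$ and
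\begin{equation}\label{eq:dirichlet}
x^\top Lx=x^\top Sx=\frac14\sum_{i,j}(\wt_{ij}+\wt_{ji})(x^i-x^j)^2 .
\end{equation}
For an admissible digraph this form is positive definite on $\DD$. With $x$ ranging over $\DD\setminus\{0\}$, define
\[
\Hl=\min_x\frac{x^\top Sx}{\|x\|^2},\qquad
\sigma_p=\min_x\frac{\|Lx\|_p}{\|x\|_p},\qquad
\chi=\max_x\frac{\|Ax\|^2}{x^\top Sx}.
\]
We call $\sigma_p$ the \emph{singular gap} in the $p$-norm and $\chi$ the \emph{asymmetry index}. The number $\sigma_2$ is the second smallest singular value of $L$, and the Cauchy--Schwarz inequality gives $\Hl\le\sigma_2\le2\dmax$. Undirected graphs have $\sigma_2=\Hl$ and $\chi=0$.

\begin{lem}[Local bound on the asymmetry index]\label{lem:chi}
For an admissible digraph, with $0/0=0$,
\[
\chi\le\max_i\sum_j\frac{(\wt_{ij}-\wt_{ji})^2}{\wt_{ij}+\wt_{ji}}\le2\dmax .
\]
\end{lem}
\begin{proof}
By weight balance, $(Ax)^i=\frac12\sum_j(\wt_{ij}-\wt_{ji})(x^i-x^j)$. Apply the Cauchy--Schwarz inequality with weights $\wt_{ij}+\wt_{ji}$, sum over $i$, and use~\eqref{eq:dirichlet}. The second inequality follows from $|\wt_{ij}-\wt_{ji}|\le\wt_{ij}+\wt_{ji}$.
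\end{proof}

Let $P$ be the cyclic shift, $(Px)^i=x^{i+1}$. For $\epsilon\in[0,1]$, the \emph{ring} $\RR(N,\epsilon)$ has Laplacian $I-\frac{1+\epsilon}2P-\frac{1-\epsilon}2P^\top$ and $\dmax=1$. The case $\epsilon=1$ is the \emph{directed ring}.

\begin{lem}[Parameters of rings]\label{lem:ring}
The ring $\RR(N,\epsilon)$ has $\Hl=2\sin^2(\pi/N)$, $\chi\le2\epsilon^2$ and $\sigma_2\ge\max\{8/N^2,4\epsilon/N\}$. The directed ring has $\sigma_p\ge4/N$ for every $p$.
\end{lem}
\begin{proof}
The Laplacian is normal. Its eigenvalues on $\DD$ are $1-\cos\vartheta-\ii\epsilon\sin\vartheta$, with $\vartheta=2\pi l/N$ and $0<l<N$, which gives $\Hl$. With $t=\sin(\vartheta/2)\ge2/N$, the squared modulus is $4t^2(t^2+\epsilon^2(1-t^2))\ge4t^2\max\{t^2,\epsilon^2\}$, which bounds $\sigma_2$. Lemma~\ref{lem:chi} bounds $\chi$. For $\epsilon=1$, telescoping gives $\Pi=\sum_{l=0}^{N-1}\frac{N-1-2l}{2N}P^lL$, and the absolute values of these coefficients sum to at most $N/4$.
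\end{proof}

\section{Problem statement}\label{sec:prob}

Agent $i$ measures an input $u^i$ and keeps an estimate $x^i$ of $\bar u$. For $\gamma>0$, let $\UU_p(\gamma)$ be the set of locally absolutely continuous inputs with $\|\Pi\dot u(t)\|_p\le\gamma$ almost everywhere. In discrete time, the condition is $\|\Pi\Delta u(k)\|_p\le\gamma$ for all $k$. The case $p=2$ is the hypothesis of~\cite{KCM}, and it places no restriction on $\bar u$. The \emph{ultimate error} of an execution is
\[
\mathrm{err}_p=\limsup_{t\to\infty}\|x(t)-\bar u(t)\one\|_p ,
\]
and likewise in discrete time. It bounds the ultimate error of every single agent.

\begin{prob}[Smaller error at the same gain]\label{prob:1}
Improve on~\eqref{eq:old} without increasing the gain $\beta$, the number of states, or the size of the messages.
\end{prob}

In discrete time, a \emph{deterministic distributed algorithm} is any rule of the following kind. The initial state of an agent is a function of its initial input. Its state at time $k+1$ is a function of its own inputs up to time $k+1$, and of the states up to time $k$ of itself and of the agents from which it receives. The state includes the estimate and may have any dimension. The functions may depend on the agent, the time, the digraph and $\gamma$.

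\begin{prob}[Optimal error in discrete time]\label{prob:2}
Find the smallest $\mathrm{err}_2$ that such an algorithm can guarantee for all inputs in $\UU_2(\gamma)$ and all admissible digraphs with $\dmax\le d$, $\sigma_2\ge s$ and $\chi\le c$.
\end{prob}

Bounds on $\dmax$ and $\chi$ follow from the weights around each node, whereas the singular gap is a global quantity. This raises a further question.

\begin{prob}[Unknown singular gap]\label{prob:3}
Determine how much accuracy a linear algorithm that transmits only its estimates must give up to serve many values of the singular gap at once.
\end{prob}

\section{Dynamic average consensus with reduced integral gain}\label{sec:dac}

We solve Problem~\ref{prob:1} on a fixed digraph first, and then turn to switching digraphs and to discrete time.

\subsection{Fixed interaction topology}

For $\alpha,\beta>0$, consider
\begin{equation}\label{eq:alg}
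\dot x=\dot u-\alpha(x-u)-\beta Lx-v,\qquad \dot v=\kappa\alpha\beta Lx,\qquad \sum_{i=1}^Nv^i(0)=0,
\end{equation}
with $x(0)$ arbitrary. Agent $i$ transmits only $x^i$, and it avoids differentiating its input by storing $x^i-u^i$. The algorithm of~\cite{KCM} is the case $\kappa=1$. We take $\kappa\in[\frac12,1)$ and set
\[
a=(1-\kappa)\alpha,\quad b=\kappa\alpha,\quad y=\Pi x,\quad r=a^{-1}\Pi(\alpha u-v-bx),\quad w=\Pi\dot u .
\]
Note that $0<a\le b$. Weight balance gives $\bar v\equiv0$, and hence
\begin{equation}\label{eq:mean}
x(t)-\bar u(t)\one=y(t)+\e^{-\alpha t}(\bar x(0)-\bar u(0))\one .
\end{equation}
Differentiating $y$ and $r$ gives
\begin{equation}\label{eq:yr}
\dot y=-\beta Ly+a(r-y)+w,\qquad \dot r=b(y-r)+w .
\end{equation}
Thus each agent keeps exchanging part of its disagreement with a local store $r^i$. A disturbance that circulates in the network gets mixed with delayed copies of itself, and the next result quantifies the cancellation.

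\begin{thm}[Transient bound for~\eqref{eq:alg}]\label{thm:ct}
Let $\GG$ be admissible, $p\in[1,\infty]$, $0<s\le\sigma_p$, $\beta>0$ and $\kappa\in[\frac12,1)$. Choose $\alpha=\beta s/(4\kappa)$ and put $\nu=(1-\kappa)\beta s/(8\kappa)$. For every locally absolutely continuous input, the trajectories of~\eqref{eq:alg} satisfy
\[
\|y(t)\|_p\le\e^{-\nu t}\Big(\|y(0)\|_p+\frac12\|r(0)\|_p\Big)+\frac32\int_0^t\e^{-\nu(t-\tau)}\|\Pi\dot u(\tau)\|_p\,d\tau .
\]
\end{thm}
\begin{proof}
We have $b=\beta s/4$ and $\nu=a/2$. Let $\Phi(t)=\e^{-\beta Lt}$ and
\[
M(t)=\int_0^tf(\tau)\Phi(\tau)\,d\tau,\qquad f(\tau)=\e^{-a\tau}\e^{-b(t-\tau)} .
\]
Apply variation of constants to each equation in~\eqref{eq:yr} and substitute the second formula into the first. This gives
\begin{align}
y(t)={}&\e^{-at}\Phi(t)y(0)+aM(t)r(0)+\int_0^t\e^{-a(t-\tau)}\Phi(t-\tau)w(\tau)\,d\tau\notag\\
&+\int_0^taM(t-\tau)\big(by(\tau)+w(\tau)\big)\,d\tau .\label{eq:volterra}
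\end{align}
Integration by parts gives $\beta LM(t)=f(0)I-f(t)\Phi(t)+\int_0^tf'(\tau)\Phi(\tau)\,d\tau$. Since $f$ is nondecreasing and $\|\Phi(\tau)\|_p=1$, this matrix has norm at most $2f(t)=2\e^{-at}$. Because $M(t)$ maps $\DD$ into itself,
\[
\|M(t)\xi\|_p\le\frac{2\e^{-at}}{\beta s}\|\xi\|_p=\frac{\e^{-at}}{2b}\|\xi\|_p,\qquad\xi\in\DD .
\]
Using this and $a\le b$ in~\eqref{eq:volterra}, we find that $\|y(t)\|_p$ is at most
\[
\psi(t)=\e^{-at}\Big(\|y(0)\|_p+\frac12\|r(0)\|_p\Big)+\int_0^t\e^{-a(t-\tau)}\Big(\frac a2\|y(\tau)\|_p+\frac32\|w(\tau)\|_p\Big)d\tau .
\]
Consequently $\dot\psi\le-\frac a2\psi+\frac32\|w\|_p$ almost everywhere, and integration completes the proof.
\end{proof}

\begin{cor}[Solution of Problem~\ref{prob:1}]\label{cor:ct}
In the setting of Theorem~\ref{thm:ct}, every input in $\UU_p(\gamma)$ gives
\[
\mathrm{err}_p\le\frac{12\kappa}{1-\kappa}\,\frac{\gamma}{\beta s}.
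\]
For $p=2$ we also have $\mathrm{err}_2\le\gamma/(\kappa\beta\Hl)$, and this second bound holds for every $\alpha>0$.
\end{cor}
\begin{proof}
The first bound equals $3\gamma/(2\nu)$ and follows from Theorem~\ref{thm:ct} and~\eqref{eq:mean}. For the second, \eqref{eq:yr} gives, almost everywhere and componentwise,
\begin{equation}\label{eq:comparison}
\frac{d}{dt}\begin{bmatrix}\|y\|\\ \|r\|\end{bmatrix}\le
\begin{bmatrix}-a-\beta\Hl&a\\ b&-b\end{bmatrix}
\begin{bmatrix}\|y\|\\ \|r\|\end{bmatrix}+\begin{bmatrix}\gamma\\ \gamma\end{bmatrix}.
\end{equation}
The matrix has nonnegative off-diagonal entries, negative trace and positive determinant. Hence $(\|y\|,\|r\|)$ is bounded by the solution of the corresponding equation, which converges to its equilibrium. The first entry of that equilibrium is $(1+a/b)\gamma/(\beta\Hl)=\gamma/(\kappa\beta\Hl)$.
\end{proof}

\begin{rem}[Tightness on every digraph]
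For constant $w$, the system~\eqref{eq:yr} converges to the point where $\kappa\beta Ly=w$. Some ramp in $\UU_p(\gamma)$ therefore gives $\mathrm{err}_p=\gamma/(\kappa\beta\sigma_p)$. With $\kappa=\frac12$ and $s=\sigma_p$, the worst-case error on every admissible digraph lies between $2\gamma/(\beta\sigma_p)$ and $12\gamma/(\beta\sigma_p)$.
\end{rem}

\begin{rem}[The change of gain is needed]
For $\kappa=1$, the vector $\zeta=\Pi(\alpha u-v-\alpha x)$ satisfies $\dot\zeta=-\alpha\zeta$, and $\dot y=-\beta Ly+\zeta+w$. On the directed ring, identify the plane of the first Fourier mode isometrically with $\mathbb C$, so that $L$ acts as $\lambda=1-\e^{2\pi\ii/N}$. The input with $w(t)=\gamma\e^{-\ii\beta t\operatorname{Im}\lambda}$ gives $y-w/(\beta\operatorname{Re}\lambda)\to0$. Hence, for every $\alpha$,
\[
\mathrm{err}_2=\gamma/(\beta\Hl)\ge\gamma N^2/(2\pi^2\beta),
\]
and some agent has ultimate error at least $\gamma N^{3/2}/(2\pi^2\beta)$. With $\kappa=\frac12$ and $s=4/N$, Corollary~\ref{cor:ct} gives $\mathrm{err}_2\le3\gamma N/\beta$.
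\end{rem}

\subsection{Time-varying interaction topologies}

Let $\GG(t)$ be piecewise constant, with finitely many switches in bounded intervals, and weight-balanced at all times. The change of variables does not involve $L$, so~\eqref{eq:mean} and~\eqref{eq:yr} remain valid.

\begin{lem}[Error of~\eqref{eq:alg} under switching]
Let $\kappa\in[\frac12,1)$ and $u\in\UU_p(\gamma)$.
\begin{itemize}
\item[(a)] If $p=2$ and every $\GG(t)$ is admissible with $\Hl\ge\lambda>0$, then $\mathrm{err}_2\le\gamma/(\kappa\beta\lambda)$.
\item[(b)] Given $s>0$, define $\alpha$ and $\nu$ as in Theorem~\ref{thm:ct}. Suppose that each window $[nT_0,(n+1)T_0]$ contains an interval of length $2/\nu$ on which the digraph is constant and admissible with $\sigma_p\ge s$. Then $\mathrm{err}_p\le3\gamma T_0$.
\end{itemize}
\end{lem}
\begin{proof}
For (a), use~\eqref{eq:comparison} with $\lambda$ in place of $\Hl$.

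For (b), let $m=\max\{\|y\|_p,\|r\|_p\}$ and suppose first that $w=0$. A small Euler step of~\eqref{eq:yr} replaces $y$ and $r$ by convex combinations of doubly stochastic images of $y$ and $r$. Passing to the limit shows that $m$ is nonincreasing. On a distinguished interval, with time measured from its start, Theorem~\ref{thm:ct} gives $\|y(t)\|_p\le\frac32m(0)\e^{-\nu t}$. Since $b\ge2\nu$, the equation for $r$ then gives
\[
\|r(t)\|_p\le m(0)\e^{-bt}+3m(0)(\e^{-\nu t}-\e^{-bt})\le3m(0)\e^{-\nu t}.
\]
As $3\e^{-2}<\frac12$, each window at least halves $m$. For general $w$, superposition gives $m((n+1)T_0)\le\frac12m(nT_0)+\gamma T_0$, and $m$ grows by at most $\gamma T_0$ within a window.
\end{proof}

\subsection{Discrete-time implementation}

We state the discrete counterpart of Theorem~\ref{thm:ct} for a general operator, because Section~\ref{sec:opt} uses it again.

\begin{lem}[A nonexpansive map coupled to a store]\label{lem:store}
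Let $T$ be a linear map on a space with norm $\|\cdot\|_*$, and let $\ell>0$. Assume that $\|T\xi\|_*\le\|\xi\|_*\le\ell\|\xi-T\xi\|_*$ for all $\xi$. With $a=1/(4\ell+1)$, the solutions of
\begin{equation}\label{eq:store}
\begin{aligned}
\xi(k+1)&=(1-a)T\xi(k)+a\rho(k)+\omega(k),\\
\rho(k+1)&=(1-a)\rho(k)+a\xi(k)+\omega(k)
\end{aligned}
\end{equation}
satisfy
\[
\|\xi(k)\|_*\le\Big(1-\frac a2\Big)^k\Big(\|\xi(0)\|_*+\frac12\|\rho(0)\|_*\Big)+\frac32\sum_{j<k}\Big(1-\frac a2\Big)^{k-1-j}\|\omega(j)\|_* .
\]
\end{lem}
\begin{proof}
Let $M_n=a(1-a)^{n-1}\sum_{l=0}^{n-1}T^l$, with $M_0=0$. From $(I-T)\sum_{l<n}T^l=I-T^n$ and $4\ell a=1-a$ we get $\|M_n\|_*\le\frac12(1-a)^n$. Eliminating $\rho$ gives
\[
\xi(k)=((1-a)T)^k\xi(0)+M_k\rho(0)+\sum_{j<k}\Big[((1-a)T)^{k-1-j}\omega(j)+M_{k-1-j}\big(a\xi(j)+\omega(j)\big)\Big].
\]
So $\|\xi(k)\|_*$ is at most
\[
\psi(k)=(1-a)^k\Big(\|\xi(0)\|_*+\frac12\|\rho(0)\|_*\Big)+\sum_{j<k}(1-a)^{k-1-j}\Big(\frac a2\|\xi(j)\|_*+\frac32\|\omega(j)\|_*\Big).
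\]
It follows that $\psi(k+1)\le(1-\frac a2)\psi(k)+\frac32\|\omega(k)\|_*$, and induction gives the claim.
\end{proof}

\begin{cor}[A discrete-time algorithm with two states]\label{cor:dt}
Let $\GG$ be admissible, $p\in[1,\infty]$, $d\ge\dmax$ and $0<s\le\sigma_p$. Run~\eqref{eq:store} with $T=I-L/d$, $\ell=d/s$, $\omega=\Delta u$ and $\xi(0)=\rho(0)=u(0)$, and take $x=\xi$. Then $\mathrm{err}_p\le(12d/s+3)\gamma$ for all $u\in\UU_p(\gamma)$.
\end{cor}
\begin{proof}
By induction, $\bar\xi=\bar\rho=\bar u$. The projections onto $\DD$ satisfy~\eqref{eq:store} with input $\Pi\Delta u$, and Lemma~\ref{lem:store} gives $\mathrm{err}_p\le3\gamma/a$.
\end{proof}

\section{Dynamic average consensus with optimal tracking error}\label{sec:opt}

Corollary~\ref{cor:dt} does not take advantage of weights that are nearly symmetric. To solve Problem~\ref{prob:2}, we couple the store to a momentum step. The momentum is chosen small enough for the step to be nonexpansive, and the store supplies the contraction.

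For $0<s\le2d$ and $0\le c\le2d$, let $\mathfrak G(d,s,c)$ be the class of admissible digraphs, of any size, with $\dmax\le d$, $\sigma_2\ge s$ and $\chi\le c$. By Lemma~\ref{lem:chi}, the choice $c=2d$ leaves the asymmetry unrestricted. Set
\[
\Theta=\frac{\sqrt{d\max\{s,c\}}}{s},\qquad\beta=\frac1{64d},\qquad\eta=\sqrt{2\beta\max\{s,c\}}\le\frac14 .
\]
For $x,z\in\real^N$, define
\begin{equation}\label{eq:T}
T(x,z)=\Big(x-\frac\beta\eta Lm,\ m-\beta Lm\Big),\qquad m=\eta x+(1-\eta)z .
\end{equation}
The algorithm is~\eqref{eq:store} with this $T$ and with
\begin{equation}\label{eq:fast}
\xi=(x,z),\qquad\omega=(\Delta u,0),\qquad\ell=32\Theta,\qquad\xi(0)=\rho(0)=(u(0),0).
\end{equation}
Each agent updates four scalars, broadcasts the single scalar $m^i$, and uses $x^i$ as its estimate.

For the analysis, put $Q(z)=\beta z^\top Sz$, so that $0\le Q(z)\le\|z\|^2/32$. We equip $\DD\times\DD$ with the norm given by
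\[
\|(x,z)\|_*^2=\frac{\|x\|^2}{1-\eta}+\frac{\|x-z\|^2}{(1-\eta)^2}+\frac{2}{\eta^2}Q(z).
\]

\begin{lem}[Properties of the momentum step]\label{lem:mom}
If $\GG\in\mathfrak G(d,s,c)$, then $\|T\xi\|_*\le\|\xi\|_*\le32\Theta\|\xi-T\xi\|_*$ for all $\xi\in\DD\times\DD$.
\end{lem}
\begin{proof}
Let $\xi=(x,z)$ and $T\xi=(x^+,z^+)$, and put $v=x-z$, $f=\frac\beta\eta Lm$ and $\zeta=\beta Am$. Then
\begin{gather*}
x=m+(1-\eta)v,\qquad z=m-\eta v,\\
x^+=x-f,\qquad z^+=m-\eta f,\qquad x^+-z^+=(1-\eta)(v-f),\\
m^\top f=Q(m)/\eta,\qquad\beta Sm=\eta f-\zeta,\qquad\|\zeta\|^2\le\beta c\,Q(m)\le\tfrac12\eta^2Q(m).
\end{gather*}
We expand the three terms of the norm, using $\eta\le\frac14$, $(1-\eta)^{-2}\ge1+2\eta$ and $Q(v)\ge0$:
\begin{align*}
\frac{\|x^+\|^2-\|x\|^2}{1-\eta}&\le-\frac2\eta Q(m)-2v^\top f+\frac43\|f\|^2,\\
\frac{\|x^+-z^+\|^2-\|v\|^2}{(1-\eta)^2}&\le-2\eta\|v\|^2-2v^\top f+\|f\|^2,\\
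\frac2{\eta^2}\big(Q(z^+)-Q(z)\big)&\le4v^\top f-4\|f\|^2-\frac4\eta(v-f)^\top\zeta+2Q(f).
\end{align*}
By Young's inequality,
\[
\frac4\eta|v^\top\zeta|\le2\eta\|v\|^2+\frac2{\eta^3}\|\zeta\|^2\le2\eta\|v\|^2+\frac1\eta Q(m),
\]
and the same holds with $f$ in place of $v$. Upon adding the three estimates, the terms in $v^\top f$, $\|v\|^2$ and $Q(m)$ cancel. What remains is
\[
\|T\xi\|_*^2-\|\xi\|_*^2\le\Big(\frac43+1-4+2\eta+\frac1{16}\Big)\|f\|^2\le0 .
\]

For the second inequality, let $R=\|\xi-T\xi\|_*$. Since $\xi-T\xi=(f,\eta(f-v))$,
\[
\frac{\|f\|^2}{1-\eta}+\Big\|f+\frac{\eta v}{1-\eta}\Big\|^2\le R^2 .
\]
Hence $\|f\|^2\le(1-\eta)R^2$ and $\|v\|/(1-\eta)\le\sqrt2R/\eta$. From $\sigma_2\ge s$ we get $\|m\|\le\eta\|f\|/(\beta s)$, and so $Q(m)=\eta m^\top f\le\eta^2\|f\|^2/(\beta s)$. Therefore
\begin{align*}
\|(m,m)\|_*^2&\le\Big(\frac{\eta^2}{\beta^2s^2}+\frac2{\beta s}\Big)R^2\le\Big(\frac\eta{\beta s}+\frac1\eta\Big)^2R^2,\\
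\|((1-\eta)v,-\eta v)\|_*^2&=(1-\eta)\|v\|^2+\frac{\|v\|^2}{(1-\eta)^2}+2Q(v)\le\frac{3\|v\|^2}{(1-\eta)^2}\le\frac{6R^2}{\eta^2}.
\end{align*}
These two vectors add up to $\xi$. Using $1+\sqrt6\le\frac72$ and $\eta^2\ge2\beta s$, we conclude that
\[
\|\xi\|_*\le\Big(\frac\eta{\beta s}+\frac7{2\eta}\Big)R\le\frac{11}4\,\frac{\eta}{\beta s}R=22\sqrt2\,\Theta R\le32\Theta R .\qedhere
\]
\end{proof}

The next lemma limits what any algorithm can achieve.

\begin{lem}[Unavoidable error on rings]\label{lem:lower}
Let $N=4n$, $\epsilon\in[0,1]$ and $p\in\{2,\infty\}$. For every deterministic distributed algorithm on $\RR(N,\epsilon)$, with the weights scaled by any positive factor, some input in $\UU_p(\gamma)$ gives $\mathrm{err}_p\ge\gamma N/16$.
\end{lem}
\begin{proof}
Let $B=\{1,\dots,n\}$ and $B'=\{2n+1,\dots,3n\}$. Every path between these sets has at least $n+1$ edges. Suppose that the input has been fixed up to time $k_0$, and consider the two continuations
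\[
\Delta u(k)=\pm\gamma n^{-1/p}\one_B,\qquad k_0\le k<k_0+n .
\]
Both satisfy $\|\Pi\Delta u(k)\|_p\le\gamma$. At time $k_0+n$, the agents in $B'$ have the same estimates in both executions, while the two averages differ by $\gamma n^{1-1/p}/2$. The two error vectors thus differ by at least $\gamma n/2$ in the $p$-norm, so one of them has norm at least $\gamma n/4$. Keep that continuation and repeat the construction indefinitely.
\end{proof}

\begin{thm}[Solution of Problem~\ref{prob:2}]\label{thm:opt}
Let $0<s\le2d$ and $0\le c\le2d$.
\begin{itemize}
\item[(a)] On every $\GG\in\mathfrak G(d,s,c)$, the algorithm~\eqref{eq:store}--\eqref{eq:fast} satisfies
\[
\|x(k)-\bar u(k)\one\|\le2.3\Big(\theta^k\|\Pi u(0)\|+\sum_{j<k}\theta^{k-1-j}\|\Pi\Delta u(j)\|\Big),\qquad\theta=1-\frac1{256\Theta+2}.
\]
In particular, $\mathrm{err}_2\le600\,\Theta\gamma$ for all $u\in\UU_2(\gamma)$.
\item[(b)] If $s\le d/2$, then there is a digraph in $\mathfrak G(d,s,c)$ on which every deterministic distributed algorithm has $\mathrm{err}_2\ge\Theta\gamma/12$ for some $u\in\UU_2(\gamma)$.
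\end{itemize}
\end{thm}
\begin{proof}
(a) The map $T$ preserves the mean of its first argument. By induction, $x$ and the first component of $\rho$ both have mean $\bar u$, so $x-\bar u\one=\Pi x$. The projections of $\xi$ and $\rho$ onto $\DD\times\DD$ satisfy~\eqref{eq:store} with input $(\Pi\Delta u,0)$. By Lemma~\ref{lem:mom}, we may apply Lemma~\ref{lem:store} to them. For $x,z,w\in\DD$,
\[
\|x\|\le\sqrt{1-\eta}\,\|(x,z)\|_*,\qquad\sqrt{1-\eta}\,\|(w,0)\|_*\le\sqrt{7/3}\,\|w\| .
\]
The transient bound follows because $\frac32\sqrt{7/3}<2.3$. Since $\Theta\ge1/\sqrt2$, we have $2.3(256\Theta+2)\le600\Theta$.

(b) Now $\Theta\ge\sqrt2$, so $n=\lfloor\Theta/\sqrt2\rfloor\ge\Theta/(2\sqrt2)$. Take $N=4n\le\sqrt8\,\Theta$ and $\epsilon=\sqrt{c/(2d)}$, and multiply the weights of $\RR(N,\epsilon)$ by $d$. Lemma~\ref{lem:ring} gives $\chi\le c$ and
\[
\sigma_2\ge\max\{d/\Theta^2,\sqrt{cd}/\Theta\}\ge s,
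\]
where the first entry equals $s$ if $s\ge c$ and the second equals $s$ otherwise. This digraph belongs to the class, and Lemma~\ref{lem:lower} provides an input with $\mathrm{err}_2\ge\gamma n/4\ge\Theta\gamma/12$.
\end{proof}

\begin{rem}[Comparison with earlier guarantees]
Take $d=\dmax$, $s=\sigma_2$ and $c=\chi$. Then $\Theta\le\sqrt2\,\dmax/\sigma_2\le\sqrt2\,\dmax/\Hl$, so the order of the bound is never worse than that of~\cite{KCM}. For undirected graphs $\Theta=\sqrt{\dmax/\Hl}$, which is the known accelerated order, and there we claim no improvement in order. The square-root law $\Theta=\sqrt{\dmax/\sigma_2}$ holds for all admissible digraphs with $\chi\le\sigma_2$.
\end{rem}

\section{Dynamic average consensus with unknown singular gap}\label{sec:unknown}

Here the agents know only a bound $d\ge\dmax$, and we write $W=I-L/d$. For a sequence $x$, let $\hat x=\sum_{k\ge0}x(k)q^k$. We consider the algorithms
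\begin{equation}\label{eq:class}
\hat x=g(q)W\hat x+(1-g(q))\hat u,
\end{equation}
where $g$ is a real rational function with $g(0)=0$. This describes identical finite-dimensional linear time-invariant agents that start at rest, use only the weighted mean $(Wx)^i$ of earlier estimates and their own input, and reproduce a common input exactly. The class contains the algorithm of Corollary~\ref{cor:dt}, and the discrete-time algorithm of~\cite{KCM} with zero initial internal states.

For such an algorithm, let $\EE_p(\GG)$ be the supremum of $\mathrm{err}_p$ over $\UU_p(1)$. Its \emph{error profile} is
\[
E_j=\sup\{\EE_2(\GG):\GG\in\mathfrak G(d,2^{-j}d,2d)\},\qquad j=1,2,\dots
\]
By Corollary~\ref{cor:dt} and Theorem~\ref{thm:opt}(b), the best $E_j$ for a single $j$ is of order $2^j$. To serve several values of $j$, we give each agent several stores. Choose $h_1,\dots,h_J>0$ with $\sum_jh_j\le1$, and set $b_j=2^{-j}/16$, $a_j=h_jb_j$ and $a=\sum_ja_j\le1/32$. The algorithm is
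\begin{equation}\label{eq:multi}
\begin{aligned}
x(k+1)&=(1-a)Wx(k)+\textstyle\sum_{j=1}^Ja_jr_j(k)+\Delta u(k),\\
r_j(k+1)&=(1-b_j)r_j(k)+b_jx(k)+\Delta u(k),
\end{aligned}
\end{equation}
with $x(0)=r_j(0)=u(0)$. Only $x^i$ is transmitted.

\begin{thm}[Error profile of~\eqref{eq:multi}]\label{thm:multi}
The algorithm~\eqref{eq:multi} has the form~\eqref{eq:class}. For every admissible $\GG$ with $\dmax\le d$ and every $p\in[1,\infty]$, its error $\EE_p(\GG)$ is finite. If $\sigma_p\ge2^{-j}d$ with $1\le j\le J$, then $\EE_p(\GG)\le64\cdot2^j/h_j$.
\end{thm}
\begin{proof}
Define
\[
K_j=\frac{b_jq}{1-(1-b_j)q},\qquad F=1+\sum_lh_lK_l,\qquad\phi=(1-q)F .
\]
Eliminating the stores from~\eqref{eq:multi} gives $D\hat x=\phi\hat u$, where
\[
D=I-(1-a)qW-q\sum_la_lK_lI=\phi I+(1-a)q(I-W).
\]
The last equality uses $(1-q)K_l=b_lq(1-K_l)$. Thus~\eqref{eq:class} holds with $g=(1-a)q/(\phi+(1-a)q)$. Moreover $\bar x=\bar u$, and the error has generating function $D^{-1}F\cdot(1-q)\Pi\hat u$.

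For a power series $G=\sum_nG_nq^n$ of operators on $\DD$, let $[G]=\sum_n\|G_n\|_p$. This norm is complete and submultiplicative, and it is unchanged under multiplication by $q$. We have $[K_l]=1$ and $[F]\le2$. Also $\EE_p(\GG)\le[D^{-1}F]$, since the contribution of $\Pi u(0)$ tends to zero when this norm is finite.

To prove finiteness, let $\lambda$ be an eigenvalue of $W$ on $\DD$, so that $|\lambda|\le1$ and $\lambda\ne1$. Suppose that $(1-a)q\lambda+\sum_la_lqK_l(q)=1$ for some $|q|\le1$. The left side is a convex combination of points of the closed unit disc, so $q\lambda=qK_1(q)=1$. But $|K_1(q)|=1$ forces $q=1$, and then $\lambda=1$, a contradiction. Hence the rational function $D^{-1}F$ has no poles in the closed disc, and its norm is finite.

Now let $\sigma_p\ge2^{-j}d$ and put $D_j=D+a_jqK_jI$. Since $[I-D_j]\le1-a_j$, we have $[D_j^{-1}]\le1/a_j$. With $Z=a_jqK_jD_j^{-1}$ we have $D=(I-Z)D_j$ and
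\[
(1-a)q(I-W)Z=a_jqK_jI-a_jqK_j(\phi+a_jqK_j)D_j^{-1}.
\]
Because $[K_j\phi]=[b_jq(1-K_j)F]\le4b_j$, the right side has norm at most $2a_j+4b_j\le6b_j$. The inverse of $I-W$ on $\DD$ has norm at most $2^j$. Therefore $[Z]\le6b_j2^j/(1-a)<\frac12$, and $[D^{-1}F]\le4/a_j=64\cdot2^j/h_j$.
\end{proof}

The constraint $\sum_jh_j\le1$ means that the different values of the gap share one budget. The following converse, proved in Appendix~\ref{app}, shows that the whole class is subject to it.

\begin{thm}[Constraint on all error profiles]\label{thm:budget}
If an algorithm of the form~\eqref{eq:class} has finite $\EE_2$ on every directed ring with weights $d$, then $\sum_{j\ge1}2^j/E_j\le10^4$.
\end{thm}

\begin{rem}[Solution of Problem~\ref{prob:3}]
Among the algorithms~\eqref{eq:class} with finite error on all admissible digraphs with $\dmax\le d$, the bounds $E_j\le2^j/h_j$, $j\le J$, are attainable up to an absolute factor exactly when $\sum_jh_j$ is at most an absolute constant. Taking $h_j=1/J$ in Theorem~\ref{thm:multi} shows that the best value of $\max_{j\le J}2^{-j}E_j$ lies between $10^{-4}J$ and $64J$. The cost of knowing only that $d/\sigma_2\le2^J$ is therefore a factor of order $J$.
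\end{rem}

\section{An example}\label{sec:ex}

Consider $\RR(N,\epsilon)$ in discrete time, with $N$ a multiple of four. Lemma~\ref{lem:ring} allows $d=1$, $c=2\epsilon^2$ and $s=\max\{8/N^2,4\epsilon/N\}$, and then $\Theta\le N/\sqrt8$. Theorem~\ref{thm:opt} gives $\mathrm{err}_2\le213N\gamma$ for every $\epsilon$, while no deterministic algorithm guarantees less than $N\gamma/16$. The orders of the bounds, divided by $\gamma$, are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
&$\epsilon=0$&$\epsilon=N^{-1/2}$&$\epsilon=1$\\
\hline
Bound of~\cite{KCM}&$N^2$&$N^2$&$N^2$\\
Store alone (Corollary~\ref{cor:dt})&$N^2$&$N^{3/2}$&$N$\\
Store and momentum (Theorem~\ref{thm:opt})&$N$&$N$&$N$\\
Lower bound (Lemma~\ref{lem:lower})&$N$&$N$&$N$\\
\hline
\end{tabular}
\end{center}
On the directed ring, Corollary~\ref{cor:dt} gives $\mathrm{err}_p\le3(N+1)\gamma$ for all $p$. For inputs in $\UU_\infty(\gamma)$, the error of the worst agent is thus of optimal order as well.

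\section{Conclusions}\label{sec:concl}

The gap of the symmetrized Laplacian is not a fundamental limit on average tracking over weight-balanced digraphs. Reducing one gain in the algorithm of~\cite{KCM} replaces it by the singular gap. In discrete time, adding momentum gives the optimal worst-case Euclidean error, up to constants, for prescribed bounds on degree, singular gap and asymmetry. Within the linear class~\eqref{eq:class}, not knowing the gap costs a logarithmic factor. Our constants are not optimized. We leave open the optimal error on an individual digraph, and whether nonlinear adaptation can remove the logarithmic factor.

\appendix
\section{Proof of Theorem~\ref{thm:budget}}\label{app}

Let $\EE(N)$ denote $\EE_2$ on the directed ring with $N$ agents and weights $d$, for which $W=P$.

\emph{Step 1: the function $g$ maps the unit disc into itself.} Let $\lambda\ne1$ be an $N$th root of unity. The corresponding real Fourier subspace of $\DD$ is isometric to $\mathbb C$, or to $\real$ if $\lambda=-1$, with $P$ acting as multiplication by $\lambda$. For inputs in this subspace with $u(0)=0$, the error at time $k$ is $\sum_{n<k}t_n\Delta u(k-1-n)$, where
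\[
G_\lambda(q)=\sum_{n\ge0}t_nq^n=\frac{1-g(q)}{(1-q)(1-\lambda g(q))}.
\]
In a block of $n_0$ rounds, unit increments can be chosen so that their contribution to the error at the end of the block is $\pm\sum_{n<n_0}|t_n|$. Whatever the past, one of the two signs makes the error at least this large in modulus. Repeating the block and then letting $n_0\to\infty$ gives $\sum_n|t_n|\le\EE(N)$. Hence
\begin{equation}\label{eq:Hinf}
|G_\lambda(q)|\le\EE(N)\qquad\text{for }|q|\le1 .
\end{equation}
In particular $g$ is not identically zero, and it never takes the value $1/\lambda$ in the open disc. The image of the open disc under $g$ is an open connected subset of the Riemann sphere that contains $0$ and misses a dense subset of the unit circle. It therefore lies in the open disc. Finally $g(1)=1$, for otherwise $G_\lambda$ would have a pole at $1$.

The rational function $H=(1+g)/(1-g)$ thus has positive real part in the open disc. It is real on $[0,1)$, with $H(0)=1$ and $H(q)\to\infty$ as $q\uparrow1$. Let $\mu$ be normalized arc length on the unit circle. The mean value property and Fatou's lemma give
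\begin{equation}\label{eq:mass}
\int(2\operatorname{Re}H+1)\,d\mu\le3 .
\end{equation}

\emph{Step 2: a pointwise inequality.} For $\lambda=\e^{\pm2\pi\ii/N}$, substituting $g=(H-1)/(H+1)$ gives
\[
|G_\lambda(q)|^{-1}=|1-q|\,\sin(\pi/N)\,|H(q)\pm\ii\cot(\pi/N)| .
\]
Fix $q$ on the unit circle that is not a pole of $H$. For $t\ge2$, the function $\cot(\pi/t)$ increases from $0$ to $\infty$ with derivative at most $\pi/4$. So there is an integer $N\ge2$ with $|H|\le\cot(\pi/N)\le|H|+1$. With the sign opposite to that of $\operatorname{Im}H$,
\[
|H\pm\ii\cot(\pi/N)|\le\operatorname{Re}H+|H|+1-|\operatorname{Im}H|\le2\operatorname{Re}H+1 .
\]
Also $|H|\sin(\pi/N)\le1$ and $N\le\pi/\sin(\pi/N)\le\pi(|H|+2)$. By~\eqref{eq:Hinf},
\[
\frac{|H(q)|}{|1-q|}\le\EE(N)\,(2\operatorname{Re}H(q)+1).
\]
For $j\ge3$, let $U_j$ be the set of points of the circle where $2^{j-6}<|H|<2^j$. On $U_j$ we have $N\le\pi(2^j+2)\le2^{j+2}$. By Lemma~\ref{lem:ring}, the ring then has $\sigma_2\ge2^{-j}d$, so $\EE(N)\le E_j$. Hence
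\begin{equation}\label{eq:point}
\frac1{|1-q|}\le2^{6-j}E_j\,(2\operatorname{Re}H(q)+1),\qquad q\in U_j .
\end{equation}

\emph{Step 3: each $U_j$ is large.} We use the classical argument for Kolmogorov's weak-type inequality; see~\cite[Chapter~III]{garnett}. Choose $q_j\in[0,1)$ with $H(q_j)=2^{j-3}$. The functions
\[
\frac{H}{H+2^j}\qquad\text{and}\qquad\frac{2^{j-6}}{H+2^{j-6}}
\]
are bounded and analytic in the disc, have nonnegative real part, and equal $\frac19$ at $q_j$. The real part of the first is at least $\frac12$ where $|H|\ge2^j$, and that of the second is at least $\frac12$ where $|H|\le2^{j-6}$. By the Poisson formula, each of these two subsets of the circle has harmonic measure at most $\frac29$ at $q_j$. So $U_j$ has harmonic measure at least $\frac59$.

For $|q|=1$ we have $1-q_j\le|q-q_j|$ and $|1-q|\le2|q-q_j|$. The Poisson kernel $(1-q_j^2)/|q-q_j|^2$ is therefore at most $4/|1-q|$. Together with~\eqref{eq:point}, this gives
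\[
\frac{2^j}{E_j}\le\frac95\cdot256\int_{U_j}(2\operatorname{Re}H+1)\,d\mu ,
\]
which also holds trivially if $E_j=\infty$. Each point lies in at most six of the sets $U_j$, so~\eqref{eq:mass} yields $\sum_{j\ge3}2^j/E_j\le8295$. The terms $j=1,2$ add at most $6$, because $E_j\ge\EE(2)\ge|G_{-1}(0)|=1$. \qed

\end{document}
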